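# Adversarial Networks and Autoencoders: The Duality Gap Survives Ideal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Husain, Nock and Williamson showed that the Wasserstein Autoencoder (WAE) and the $f$-GAN with Lipschitz discriminators are primal and dual forms of one objective. Their theorem ranges over all encoders and discriminators, which leaves open whether networks of reasonable size can attain it. Cryptographic obstacles to this disappear once networks may invert maps, evaluate densities and sample posteriors. We prove that an exponential obstacle remains. Give the networks $k$ nested rounds of such ideal inference, black-box access to the generator, and arbitrary weights. For the Hamming cost in dimension $d$ and $d^{-\Omega(1)}\le\varepsilon\le O(1/k)$, there are invertible generators for which an $\varepsilon$-optimal discriminator needs size $d^{\Omega(1/(k\varepsilon))}$. There are others for which an explicit linear-size discriminator is nearly optimal, while an $\varepsilon$-optimal encoder needs size $d^{\Omega(1/(k\varepsilon))}$. At inverse-polynomial accuracy these bounds are $2^{d^{\Omega(1)}}$, even with $d^{\Omega(1)}$ rounds. No complexity assumption is used. By contrast, a constant number of rounds suffices for a variational autoencoder or an unconstrained $f$-GAN.

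## 1 Introduction

A generator $G:\mathcal Z\to\mathcal X$ turns a prior $P_Z$ into a model $P_G=G\#P_Z$ of a data distribution $P_X$. The two main ways of scoring $G$ each train an auxiliary network. Adversarial training uses a *discriminator* $h$ that separates $P_X$ from $P_G$. An autoencoder uses an *encoder* $E$ that reconstructs the data from codes distributed like $P_Z$. Husain, Nock and Williamson (2019) asked whether these approaches differ in any essential way. For invertible generators they proved
$$
\sup_{h\ \text{Lipschitz}}\operatorname{GAN}(h)=\inf_E\operatorname{WAE}(E).\tag{1}
$$
Every discriminator therefore certifies a lower bound, and every encoder an upper bound, on the same number.

To explain the behaviour of the two methods, (1) must hold approximately for networks of moderate size. It can fail there for a cheap reason: a generator may hide a cryptographic problem. One might hope that hardness of inference is the only reason. This is true of both parent models. The best encoder of a variational autoencoder (VAE) is a posterior, and the best unconstrained $f$-GAN discriminator is a function of a density ratio.

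We show that the hope is false for (1). Our networks may solve any search problem about the generator for free, then any search problem about the resulting network, and so on for $k$ rounds. The contributions are as follows.

▷ (Theorem 2) For the Hamming cost and invertible generators, neither side of (1) can in general be attained to accuracy $\varepsilon$ by $k$-round networks of size $d^{o(1/(k\varepsilon))}$. The encoder can be this hard even when the discriminator is trivial.

▷ (Corollary 3) For the usual divergences, including that of the original GAN, and any fixed regularization weight, inverse-polynomial accuracy requires size $2^{d^{\Omega(1)}}$ even with $d^{\Omega(1)}$ rounds.

▷ (Theorem 4) For the KL regularizer, polynomially many rounds close the gap at polynomial size. The obstacle is thus the depth of inference, and cannot be explained by description length.

## 2 Preliminaries

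### 2.1 Notation

Let $\mathcal X=\{0,1\}^d$, with $d$ a power of two, and let $c(x,x')$ be the fraction of coordinates in which $x$ and $x'$ differ. The prior $P_Z$ is uniform on $\mathcal Z=\{0,1\}^m$. The data distribution is $P_X=S\#P_Z$ for a sampler $S:\mathcal Z\to\mathcal X$. The function $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $f(1)=0$. Its conjugate $f^*(y)=\sup_{t\ge0}\{ty-f(t)\}$ is nondecreasing, with $f^*(0)=0$ and $f^*(y)\ge y$.

### 2.2 Generative Models

For $\lambda>0$, a randomized encoder $E$ and a $1$-Lipschitz function $h$, put
$$
\begin{aligned}
\operatorname{WAE}(E)&=\mathbb E_{x\sim P_X}\mathbb E_{z\sim E(x)}\,c(x,G(z))+\lambda D_f(E\#P_X,P_Z),\\
\operatorname{GAN}(h)&=\mathbb E_{P_X}h-\lambda\,\mathbb E_{P_G}f^*(h/\lambda).
\end{aligned}
$$
These are the objectives of Tolstikhin et al. (2018) and Nowozin et al. (2016). Let $V(G)=\inf_E\operatorname{WAE}(E)$. On our finite spaces, convex duality gives
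$$
V(G)=\sup_{g:\mathcal Z\to\mathbb R}\Big\{\mathbb E_{x\sim P_X}\min_z\,[c(x,G(z))+g(z)]-\lambda\,\mathbb E_{P_Z}f^*(g/\lambda)\Big\}.
$$
The inner minimum is a $1$-Lipschitz function $h$ with $h\circ G\le g$. Together with weak duality, this gives (1). We will also use
$$
\operatorname{GAN}(h)\le\mathbb E_{P_X}h-\mathbb E_{P_G}h.\tag{2}
$$

### 2.3 Ideal Inference

**Definition 1 ($k$-round network).** A $k$-round network is a sequence of Boolean circuits $\mathcal N_0,\dots,\mathcal N_k$, and it computes the output of $\mathcal N_k$. Each circuit may contain oracle gates for $S$ and $G$. The circuit $\mathcal N_j$ may also contain *search gates*. Such a gate receives part of an input to some $\mathcal N_i$, $i<j$, and reports whether some completion makes a designated output bit equal to $1$. The *size* is the total number of gates and wires.

An encoder network also receives random bits. A discriminator network outputs a signed binary fixed-point number and must be $1$-Lipschitz. The network may depend arbitrarily on $S$ and $G$, so training time and training data are unlimited.

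Feedforward networks with finite-precision arithmetic have $0$ rounds. With polynomial overhead, one more round inverts or exactly optimizes any earlier network. A constant number of rounds counts solutions within a factor $1\pm1/\mathrm{poly}$ (Stockmeyer, 1985), and samples them to inverse-polynomial accuracy (Jerrum et al., 1986). Both results hold in the presence of oracles. In particular, $O(1)$ rounds give density ratios and VAE posteriors to this accuracy.

## 3 Related Work

The duality between restricted discriminators and transport is studied by Farnia and Tse (2018), Husain et al. (2019) and Birrell et al. (2022). Small discriminators can be fooled because they lack capacity (Arora et al., 2017), or by pseudorandomness (Chen et al., 2022). Under suitable regularity assumptions, invertibility of the generator yields small useful discriminators (Bai et al., 2019) and small VAE encoders (Pareek and Risteski, 2022). Our generators are inverted by reading their first $m$ coordinates, but are not smooth.

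Taşkesen et al. (2021) prove that optimal transport is #P-hard at exponentially fine accuracy. Beigi et al. (2025) ask for transport maps computable in time polynomial in the dimension, and construct such maps from product distributions.

The closest lower bound is that of Behnezhad, Roghani and Rubinstein (2023). They show that local computation of a $(1-\varepsilon)$-approximate matching in graphs of degree $\Delta$ needs $\Delta^{\Omega(1/\varepsilon)}$ queries. Our layered graph with decoy vertices adapts their construction, and the case $k=0$ of our encoder bound is close to their theorem. Query bounds do not cover search gates, each of which can inspect the whole graph.

The use of random restrictions against reconstruction on trees is due to Moitra, Mossel and Sandon (2020). Our switching lemma is a variant of Håstad's (1986), proved in the style of Razborov's encoding argument (see Beame, 1994). The embedding in the cube combines assignment testers (Dinur, 2007) with transport between cosets of a linear code, as used by Khot and Naor (2006).

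## 4 The Duality Gap

**Theorem 2 (Duality gap under ideal inference).** *There is a constant $c_0\in(0,1/8]$ such that the following holds for all large $d$. Let $k\ge0$ and $d^{-c_0}\le\varepsilon\le c_0/(k+1)$. Call a network small if it has $k$ rounds and size at most*
$$
s_0=d^{\,c_0/((k+1)\varepsilon)}.
$$
*There are a number $a$, a latent dimension $m\le d$, an affine sampler $S$ over $\mathbb F_2$, and generators $G_0,G_1$ with the following properties. All three maps copy their input to their first $m$ coordinates. Whenever $\lambda f^*(1/\lambda)\le1+\varepsilon$:*

1. *$V(G_0)\ge a+2\varepsilon$, but every small discriminator for $G_0$ has $\operatorname{GAN}(h)\le a+\varepsilon/10$.*
2. *$V(G_1)\le a+\varepsilon/10$, but every small encoder for $G_1$ has $\operatorname{WAE}(E)\ge a+2\varepsilon$. Moreover, an explicit discriminator of size $O(d)$, with no oracle or search gates, has $\operatorname{GAN}(h)=a$.*

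The condition on $(f,\lambda)$ holds for the Wasserstein GAN, where $f^*(y)=y$. It also holds for total variation with $\lambda\ge1$, and for KL with $\lambda\ge1/\varepsilon$.

**Proof (sketch; the full proof is in Section A.1).** Uniform distributions on cosets of a code turn matching in a graph of small degree into transport on the cube. We build a random graph whose vertices have hidden types arranged in $L=\Theta(1/\varepsilon)$ levels. A good discriminator or encoder must distinguish two types on the top level.

Around a vertex, the types form a Markov process on a tree. We couple the processes started from different types so that a given node far below the root, in depth or in level, rarely differs. This remains true *conditionally on the whole of either process*. A switching lemma for such couplings removes one round of search at the cost of about $L/(k+1)$ levels. After $k$ applications, all small networks have become shallow decision trees, and these cannot distinguish the top types. ∎

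The two lower bounds also hold for the Euclidean cost $\|x-x'\|_2/\sqrt d$, with a smaller $c_0$. Their proof uses only the diameter and the distance estimates of Lemma 5, which survive taking square roots.

**Corollary 3.** *Fix $\lambda>0$ and an $f$ with $f''(1)>0$, such as KL, $\chi^2$ or Jensen–Shannon. Let $c_1=c_0/5$. For infinitely many $d$ there is an instance with an invertible generator on which no network with at most $d^{c_1}$ rounds and size at most $2^{d^{c_1}}$ is a $d^{-1/2}$-optimal discriminator. The same holds for encoders.*

(Proof in Appendix, Section A.2.)

## 5 Closing the Gap

A lower bound for black-box generators would say little if good networks simply had no short description. The next result rules this out.

**Theorem 4.** *Let $f(t)=t\ln t-t+1$, and let $\lambda$ and $T\ge2$ be integer powers of two. For every $S$ and $G$ there are an encoder and a discriminator, with $O(T)$ rounds and size $\mathrm{poly}(d,m,T,\lambda,1/\lambda)$, such that*
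$$
\operatorname{WAE}(E)-\operatorname{GAN}(h)\le\lambda(m+7)/T.
$$

(Proof in Appendix, Section A.3.) The underlying iteration and its $1/T$ rate are known, as proportional response (Birnbaum et al., 2011) and as linearly annealed Sinkhorn (Chizat, 2024). We only check that it tolerates approximate inference and yields both certificates.

Take $\varepsilon\approx d^{-c_0}$ and $\lambda=1/\varepsilon$. For $m\le d$, Theorems 2 and 4 then show that the worst-case number of rounds needed to attain (1) at polynomial size is $d^{\Theta(1)}$.

## 6 Discussion and Conclusion

The VAE and the unconstrained $f$-GAN each reduce to a constant amount of inference. The objective that unifies autoencoders with adversarial training does not. Equality of its two optimal values also gives no general black-box way of turning a good discriminator into a good encoder in few rounds.

The theorem has three limits. First, the generator is a black box, and we do not claim that it has a small circuit. Second, the bound concerns producing encoders and discriminators, rather than estimating their common value. Third, for fixed $k$ and $\varepsilon$ the bound is a polynomial, whose degree grows like $1/(k\varepsilon)$. We leave open whether a superpolynomial bound holds at one fixed accuracy for every $k$.

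## References

- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
- Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. ICLR, 2019.
- P. Beame. A switching lemma primer. Technical report, University of Washington, 1994.
- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS, 2023.
- S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
- B. Birnbaum, N. Devanur, L. Xiao. Distributed algorithms via gradient descent for Fisher markets. EC, 2011.
- J. Birrell, P. Dupuis, M. Katsoulakis, Y. Pantazis, L. Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. JMLR, 2022.
- S. Chen, J. Li, Y. Li, R. Meka. Minimax optimality (probably) doesn't imply distribution learning for GANs. ICLR, 2022.
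- L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
- I. Dinur. The PCP theorem by gap amplification. JACM, 2007.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.
- F. Farnia, D. Tse. A convex duality framework for GANs. NeurIPS, 2018.
- J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
- H. Husain, R. Nock, R. Williamson. Adversarial networks and autoencoders: the primal-dual relationship and generalization bounds. arXiv, 2019.
- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.
- S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann., 2006.
- A. Moitra, E. Mossel, C. Sandon. Parallels between phase transitions and circuit complexity? COLT, 2020.
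- S. Nowozin, B. Cseke, R. Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. NeurIPS, 2016.
- D. Pareek, A. Risteski. The effects of invertibility on the representational complexity of encoders in variational autoencoders. ICLR, 2022.
- L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput., 1985.
- B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. arXiv:2103.06263, 2021.
- I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. ICLR, 2018.

## A Appendix

### A.1 Proof of Theorem 2

#### Embedding a graph in the cube

We use Dinur's (2007) assignment tester, with its constant-size constraints rewritten as clauses.

> There is an absolute constant $\gamma_0\in(0,1]$ with the following property. For every satisfiable circuit $\Phi(x)$ there is a 3-CNF $\Psi(x,y)$ of size polynomial in that of $\Phi$. If $\Phi(x)=1$, then some $y$ satisfies every clause. If $x$ has relative Hamming distance $\delta$ from $\Phi^{-1}(1)$, then every $y$ violates at least a $\gamma_0\delta$ fraction of the clauses.

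Put $\kappa=\gamma_0/28$.

**Lemma 5.** *There is an absolute constant $C$ with the following property. Let $\theta\le1/4$ and $d\ge(2n\Delta)^C/\theta$. Then there are $m\le\theta d$, a number $a\ge3/14$, and an affine map $S$ on $\mathcal Z=\{0,1\}^n\times\{0,1\}^{m-n}$. For each bipartite graph with both sides $\{0,1\}^n$ and degrees at most $\Delta$, there is a generator $G$ such that:*

- *(a) $S$ and $G$ copy their input to their first $m$ coordinates, and $G(v,y)$ depends on the graph only through the neighbours of $v$.*
- *(b) $c(S(u,y),G(v,y'))\ge a$ always, and it is at least $a+\kappa$ if $uv$ is not an edge.*
- *(c) For each edge $uv$ there is $y_{uv}$ with $c(S(u,y),G(v,y+y_{uv}))\le a+\theta$ for all $y$.*
- *(d) A fixed $1$-Lipschitz circuit of size $O(d)$ equals $a$ on the image of $S$ and $0$ on the image of $G$.*

**Proof.** Write vertex names and neighbour lists as strings of length $\Delta(n+1)$. Encode them by a linear code of constant rate and relative distance at least $1/4$. Let $\Phi(x_1,x_2)$ check that $x_1$ encodes a name and that $x_2$ encodes a list containing it. If $uv$ is not an edge, then the encodings of $u$ and of the list of $v$ form an input at relative distance at least $1/8$ from $\Phi^{-1}(1)$.

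Take the tester $\Psi(x_1,x_2,y)$, and let $m-n$ be the length of $y$. Regard literals as affine functions over $\mathbb F_2$. To a clause $l_1\vee l_2\vee l_3$ associate the seven-bit block
$$
\Big(1+\sum_{i\in I}l_i\Big)_{\emptyset\ne I\subseteq\{1,2,3\}}.
$$
Its weight is $3$ if the clause is satisfied and $7$ otherwise. Repeat all blocks equally often, obtaining $B$ blocks with $d/2\le7B\le d-m$. The resulting affine map has the form $b_0+\Lambda_1x_1+\Lambda_2x_2+\Lambda y$. Define
$$
S(u,y)=(u,y,\ b_0+\Lambda_1x_1(u)+\Lambda y),\qquad
G(v,y)=(v,y,\ \Lambda_2x_2(v)+\Lambda y),
$$
padded with zeros. Let $a=3B/d$.

The block parts of $S(u,y)$ and $G(v,y')$ differ by the value of the affine map at $(x_1(u),x_2(v),y+y')$. This gives (a)–(c), since $(4B/d)\gamma_0/8\ge\kappa$.

Every block of $G$ lies in the simplex code $\{(\sum_{i\in I}l_i)_I:l\in\mathbb F_2^3\}$. Every block of $S$ is at distance $3$ from that code. The sum of the blocks' distances to the code, divided by $d$, gives (d). ∎

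#### A switching lemma

Let $x$ range over a finite set of *blocks*. Each block has an alphabet of at most $q$ symbols, and a random family $(X_x^\tau)_\tau$ of strings of equal length, indexed by these symbols. Different blocks have independent families.

A position is *loose* if the strings of its family do not all agree there. The families are *$\gamma$-sparse* if, for every block $x$, symbol $\tau$ and position,
$$
\Pr[\text{the position is loose}\mid X_x^\tau]\le\gamma.
$$
For an assignment $y$ of symbols to blocks, let $X^y$ be the concatenation of the strings $X_x^{y_x}$.

**Lemma 6.** *Let $F$ be a fixed disjunction of terms, each prescribing the entries at no more than $w$ positions. Suppose the families are $\gamma$-sparse and $8wq^2\gamma\le1$. Then for every $t\ge1$, with probability at least $1-2^{-t}$, the function $y\mapsto F(X^y)$ has a decision tree of depth less than $t$.*

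**Proof.** Order the terms and build a decision tree as follows. Take the first term satisfied by $X^y$ for some $y$ consistent with the answers so far. If there is none, output $0$. Otherwise query, as one batch, all unqueried blocks in which this term has a loose position. If the batch is empty, output $1$. Otherwise repeat.

Suppose some path makes at least $t$ queries. Choose one and stop it at the end of a batch, after $n\ge t$ queries. Let $T_1,T_2,\dots$ be its terms and $B_1,B_2,\dots$ its batches. For each $j$, record the values on $B_j$ of an assignment that witnessed the choice of $T_j$.

Draw an independent uniform $y$. With probability at least $q^{-n}$ it agrees with all the recorded values. In that case, overwrite $B_1,\dots,B_{j-1}$ by the answers on the path. The first satisfied term is then $T_j$. Indeed, no earlier term can be satisfied, and the positions of $T_j$ outside $B_1,\dots,B_j$ are not loose.

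Consequently the following procedure succeeds for some advice. The advice has $n$ entries, each consisting of a position within a term, an answer, and an end-of-batch bit. The procedure starts from $y$ and $X^y$ and finds the first satisfied term. It inspects the families at the advised positions, failing unless each position is loose and lies in a block not yet inspected. It then overwrites these blocks by the advised answers and repeats.

For fixed advice, each inspection succeeds with conditional probability at most $\gamma$, because only $X_x^{y_x}$ has been seen from that block. There are at most $(2wq)^n$ advice strings. Hence the probability that the chosen path has length $n$ is at most $(2wq^2\gamma)^n\le4^{-n}$. Sum over $n\ge t$. ∎

#### The random graph

Let $C_1$ be a large absolute constant. Let $1/\theta$ be the largest power of two not exceeding $d^{1/C_1}$, and put
$$
L=\Big\lfloor\frac{\kappa}{12\varepsilon}\Big\rfloor,\quad
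H=\Big\lfloor\frac{L-1}{k+1}\Big\rfloor,\quad
\Delta=\theta^{-11},\quad R=\theta^{-27},\quad
s=\theta^{-\lfloor H/20\rfloor},\quad M=s^3.
$$
If $c_0$ is small enough in terms of $C_1$, then $\theta\le\varepsilon^2$, $H\ge1000$ and $s\ge s_0^2\ge d^2$. In particular $L\theta\to0$ and $\theta/\varepsilon\to0$ as $d\to\infty$. All implied constants below are absolute.

The *types* are $A_0$ and $A_i,B_i,C_i$ for $1\le i\le L$. The subscript is the *level*. The type $C_i$ is a decoy for $A_i$. Set
$$
\omega(A_i)=1,\qquad\omega(B_i)=1+2\theta,\qquad\omega(C_i)=\theta.
$$
Let $\Omega=\sum_\sigma\omega(\sigma)=2L+1+3L\theta\le3L$ and $\pi=\omega/\Omega$.

Fix $b\in\{0,1\}$. Define a symmetric matrix $J$, beginning with these entries:

- For $1\le i<L$ and $\sigma$ of level above $i$, let $J(\sigma,C_i)=\theta^4\omega(\sigma)$. If $\sigma=B_{i+1}$, subtract $\theta^5$.
- For $0\le i<L$, let $J(B_{i+1},A_i)=\theta^5$.
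- Let $J(A_L,A_L)=b\theta^5$.

In any row these entries sum to at most $6L\theta^4\le\theta^3$. Next choose $J(A_0,A_0)$, $J(A_i,B_i)$, $J(C_i,B_i)$ and finally $J(B_i,B_i)$ so that each row $\sigma$ sums to $\omega(\sigma)$. All other entries are zero. Then
$$
J(A_i,B_i)\ge1-\theta^3,\qquad J(C_i,B_i)\ge\theta-\theta^3,\qquad J(B_i,B_i)\ge\theta-\theta^3,
$$
and every positive entry is at least $\theta^5$. Define two Markov kernels,
$$
K_1(\sigma,\tau)=\frac{J(\sigma,\tau)}{\omega(\sigma)},\qquad
K_0(\sigma,\tau)=\frac{\pi(\tau)-\theta^3K_1(\sigma,\tau)}{1-\theta^3}.
$$
The quantity $p(\sigma,\tau)=\theta^3K_1(\sigma,\tau)/\pi(\tau)$ is symmetric and at most $\theta$.

By Erdős and Sachs (1963), $\Delta$-regular graphs of girth at least $g$ exist on every even number of vertices that is at least $4\Delta^g$. Taking a bipartite double cover, fix a $\Delta$-regular bipartite graph $\Gamma$ of girth greater than $2(k+1)R+2$. Its sides have size $\Delta^{O((k+1)R)}$, a power of two.

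Take $M$ disjoint copies of $\Gamma$, with $N=2^n$ vertices on each side in total. Give the vertices independent types with law $\pi$. Given the types, declare each edge *present* independently, with probability $p(\sigma,\tau)$ if its endpoints have types $\sigma,\tau$. The *final graph* consists of the present edges, except those joining two vertices of type $A_0$.

We have $n=\theta^{-O(1)}$, with an exponent independent of $C_1$. So Lemma 5 applies when $C_1$ is large enough. Let $G_b$ be the generator it gives for the final graph.

For $1\le\ell<L$, partition the types into *$\ell$-classes*:

- the *high* class, consisting of all types of level above $\ell$;
- the *border* class $\{A_\ell,C_\ell\}$;
- a singleton for each remaining type.

Both kernels $K\in\{K_0,K_1\}$ have the following properties, where $1\le\ell<L$ in (P1)–(P3).

- **(P1)** If $\sigma$ has level above $\ell$, the probability that $K(\sigma,\cdot)$ gives to each $\ell$-class does not depend on $\sigma$.
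- **(P2)** If $\sigma,\tau$ have level above $\ell$, then $K(\tau,C_\ell)\ge(1-\theta)K(\sigma,C_\ell)$.
- **(P3)** $K(C_\ell,\tau)\ge(1-\theta)K(A_\ell,\tau)$ for every $\tau$.
- **(P4)** For $1\le\ell\le L$, any two types of level at least $\ell$ are joined by a walk of exactly four steps through such types. Each step has probability at least $\theta^5/2$ under both kernels.

We verify these first for $K_1$. From any type of level above $\ell$, the border class and each $C_i$ with $i<\ell$ have probability $\theta^4$. The other singletons have probability zero. This is (P1). Property (P2) follows from $\theta^4-\theta^5\le K_1(\sigma,C_\ell)\le\theta^4$. For (P3), the only successors of $A_\ell$ are $B_\ell$, $B_{\ell+1}$ and the $C_i$ with $i<\ell$, and the inequality holds for each.

The kernel $K_0$ inherits (P1) by linearity. It satisfies (P2) and (P3) because $(1-\theta^3)K_0(\sigma,\tau)$ lies between $(1-\theta)\pi(\tau)$ and $\pi(\tau)$. For (P4), every type of level at least $\ell$ is within two steps of $B_\ell$, going through $C_\ell$ if necessary, and $B_\ell$ has a loop.

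#### Coupling the types

Consider a rooted tree with one of $K_0,K_1$ on each edge. A *broadcast from $\sigma$* gives the root type $\sigma$ and draws each child's type from its parent's, independently, using the kernel on the edge. A node is *$\ell$-exposed* if all its proper ancestors have level above $\ell$.

**Lemma 7.** *Let $1\le\ell<\rho\le L$, and let $\sigma,\tau$ have level at least $\rho$. The broadcasts from $\sigma$ and $\tau$ have a coupling with two properties.*

1. *They have the same $\ell$-exposed nodes, with the same $\ell$-classes.*
2. *Condition on either entire broadcast. Let $x$ be an $\ell$-exposed node of level at most $\rho-H$, or of depth at least $R$. Then the two types at $x$ differ with probability at most $(2\theta)^{(H-1)/2}$.*

**Proof.** The *floor* of a node is the minimum of $\rho$ and all levels on the path from the root to that node. We couple downwards, keeping the floors equal as long as they exceed $1$.

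If the two types at a node agree, use identical subtrees. Otherwise suppose the floor is $j\ge2$. For each child, draw a common $(j-1)$-class, as (P1) permits. Within that class, use a maximal coupling with probability $1-\theta$, and independent draws with probability $\theta$. Below an unequal pair of floor at most $1$, continue independently.

A common $(j-1)$-class gives a common new floor. It also determines the $\ell$-class when $j>\ell$. This proves the first property.

The construction is symmetric, so condition on the first broadcast. The joint law factors along edges. Hence the second broadcast evolves along a path by the one-step conditional laws of the coupling. Suppose the current types are $\sigma_1\ne\tau_1$, and the first broadcast moves to $\sigma_2$. The types remain different with probability at most
$$
\theta+\Big(1-\frac{K(\tau_1,\sigma_2)}{K(\sigma_1,\sigma_2)}\Big)_+.\tag{3}
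$$
If $\sigma_2$ is in the current high class, the second broadcast moves to any specified $\tau_2$ in that class with probability at least $\theta K(\tau_1,\tau_2)$.

*Suppose $x$ has level at most $\rho-H$.* For the types to differ at $x$, they must differ along the whole path. So every decrease of the floor is by one, through a border class. There are at least $H$ decreases, at steps determined by the first broadcast.

If such a step enters $C_i$, disagreement survives it with probability at most $2\theta$, by (P2) and (3). If it enters $A_i$ and disagreement survives, the second type is $C_i$. Disagreement then survives the next step with probability at most $2\theta$, by (P3) and (3). Ignoring the last decrease, we have identified at least $(H-1)/2$ distinct steps of this kind. The bound follows.

*Suppose $x$ has depth at least $R$.* Split the path into windows of four steps. The floor is constant in at least $R/4-L$ of them. By (P4), in each such window the second broadcast meets the first with probability at least $(\theta^6/2)^4$. Disagreement therefore survives with probability at most
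$$
\exp\big(-(R/4-L)\theta^{24}/16\big)\le\theta^L\le(2\theta)^{(H-1)/2}.\qquad∎
$$

We need to couple all root types of level at least $\rho$ at once. Draw the broadcast from one reference type. Then draw the others conditionally independently, using Lemma 7.

At a loose node, some broadcast differs from the reference. Given any one broadcast, each such event obeys the bound of Lemma 7, directly or after conditioning also on the reference. There are at most $4L$ types. So, on the nodes described in the lemma, the family is $\gamma$-sparse with
$$
\gamma=4L(2\theta)^{(H-1)/2}\le\theta^{H/3}.\tag{4}
$$
This remains true after conditioning on the common exposed nodes and their classes, since these are a function of each broadcast.

#### Networks cannot distinguish the top types

A *test* is a $k$-round network of size at most $s$, with output clipped to $[0,1]$. Its inputs are a left vertex $u$, a right vertex $v$ and random bits $\xi$. Write $\varphi(u,v)$ for its mean output. When $J(\sigma,\tau)>0$, define
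$$
\langle\varphi\rangle_{\sigma,\tau}=\frac{\Omega}{N\Delta\theta^3J(\sigma,\tau)}\sum_{uv}\varphi(u,v).
$$
The sum is over present edges whose left and right types are $\sigma$ and $\tau$. The normalization divides by the expected number of such edges. We use the same notation for any function on edges.

**Lemma 8.** *With probability $1-o(1)$, the following holds for every test and every $\sigma$ with $J(\sigma,A_L),J(\sigma,B_L)>0$:*
$$
\big|\langle\varphi\rangle_{\sigma,A_L}-\langle\varphi\rangle_{\sigma,B_L}\big|\le\theta^4.
$$

**Proof.** Fix $\sigma$ and an edge $e=uv$ of $\Gamma$. Let $I$ be the set of copies in which $e$ is present, $u$ has type $\sigma$, and $v$ has type $A_L$ or $B_L$. Condition on $I$ and on all other copies. The types $Y_i$ of $v$, for $i\in I$, are independent, and
$$
\Pr[Y_i=A_L]=\beta:=\frac{J(\sigma,A_L)}{J(\sigma,A_L)+J(\sigma,B_L)}.
$$

In each copy in $I$, the ball of radius $(k+1)R$ about $v$ in $\Gamma-e$ is a tree not containing $u$. For any types $\tau,\tau'$,
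$$
\pi(\tau')p(\tau,\tau')=\theta^3K_1(\tau,\tau'),\qquad
\pi(\tau')(1-p(\tau,\tau'))=(1-\theta^3)K_0(\tau,\tau').
$$
We may therefore generate the copy in the following order. First declare the tree edges present independently with probability $\theta^3$. Then broadcast from $Y_i$, using $K_1$ on present edges and $K_0$ on absent ones. Finally draw the remaining types and edges. Condition on the states of the tree edges.

*Stages.* For $0\le j\le k+1$, put $\ell_j=1+jH$ and $r_j=(k+1-j)R$. At stage $j\le k$, a tree node is *inner* if its depth is less than $r_j$, and it and all its ancestors have level above $\ell_j$. A non-inner child of an inner node is *closed* if its $\ell_j$-class is a singleton. Otherwise it is a *frontier* node. At stage $k+1$, the frontier consists of the roots.

Let $\Sigma_j$ record the $\ell_j$-classes of all children of inner nodes. It determines the inner, closed and frontier nodes. Let $Y^{(j)}$ be the frontier types. By (P1), conditioning on $\Sigma_j$ leaves the law of the roots unchanged. It simply restricts each transition from an inner node to its recorded class.

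Put $t=2s^2$ and $w=st$. We fix randomness in stages so that, after stage $j\le k$:

- the types of inner and frontier nodes have their conditional law given $\Sigma_j$;
- each oracle value depends on at most $\Delta+1$ entries of $Y^{(j)}$;
- in every test, each of $\mathcal N_0,\dots,\mathcal N_j$, on every input, is a decision tree of depth at most $w$ in $Y^{(j)}$.

*Stage 0.* Fix $\Sigma_0$. Also fix the independent random variables used to draw the types below closed and frontier nodes, the types outside the trees, and the remaining edges. Each non-inner type is now a function of at most one frontier type. An inner node is not of type $A_0$, and the states of all its edges are fixed. So a neighbour list in the final graph depends on at most $\Delta+1\le t$ entries of $Y^{(0)}$. All three assertions follow.

*From stage $j$ to stage $j+1\le k$.* Reveal $\Sigma_{j+1}$. Reveal also the types of all stage-$j$ inner or frontier nodes at or below a new closed node.

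Every remaining old frontier node lies below exactly one new frontier node $x$. It has level $\ell_j=\ell_{j+1}-H$, or it is at least $R$ steps below $x$. All possible types of $x$ have level at least $\ell_{j+1}$.

For each $x$, independently, draw the family in (4) with $\ell=\ell_j$ and $\rho=\ell_{j+1}$, conditioned on the part of $\Sigma_j$ below $x$. By Lemma 7, the probability of that part does not depend on the type of $x$. We can thus draw these families independently of $Y^{(j+1)}$, and obtain the remaining entries of $Y^{(j)}$ as $X^{Y^{(j+1)}}$. This gives the first two assertions.

A search gate in $\mathcal N_{j+1}$, on a fixed input, is a disjunction of decision trees of depth $w$ in $Y^{(j)}$. It is therefore a disjunction of terms of width at most $w$, and it is determined before the families are drawn. By (4),
$$
\gamma w\le2\theta^{H/3-3H/20}\le\theta^{100}.
$$
So Lemma 6 applies with $q=4L$. There are $2^{O(s\log s)}$ choices of test, gate and input. Except with probability $2^{-s^2}$, all these gates become decision trees of depth less than $t$ in $Y^{(j+1)}$. Each circuit has at most $s$ gates, which gives the third assertion.

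*The last stage.* Suppose all stages succeeded. Use (4) once more to write $Y^{(k)}=X^Y$, where $Y=(Y_i)_{i\in I}$ and the families are independent of $Y$.

Fix a test and its random bits $\xi$. Let $\varphi_i^\xi$ be its output on the $i$th copy of $e$, and put
$$
Z_\xi=\sum_{i\in I}\varphi_i^\xi\,\big(\mathbf 1[Y_i=A_L]-\beta\big).
$$
Evaluating all these outputs reads at most $wM$ positions of $X^Y$. Let $U$ be the set of copies in which a loose position is read, and let $\eta=\theta^{14}$.

Given the families, the evaluation is an adaptive procedure that reads $Y_i$ only for $i\in U$. The unread $Y_i$ remain independent with their original law. Hoeffding's lemma gives
$$
\mathbb E e^{\pm\eta Z_\xi}\le e^{\eta^2M/8}\,\mathbb E e^{\eta|U|}.
$$
Given $Y$ and $X^Y$ instead, the positions read are fixed. The events $i\in U$ are then independent, with probabilities summing to at most $\gamma wM$. Hence
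$$
\mathbb E e^{\eta|U|}\le e^{2\eta\gamma wM}\le e^{\eta^2M/8}.
$$
By Jensen's and Markov's inequalities, $|\mathbb E_\xi Z_\xi|\le\eta M$ except with probability $2e^{-\eta^2M/2}\le2^{-s^2}$.

Take a union bound over tests, stages, types $\sigma$ and the at most $2^s$ edges of $\Gamma$. Summing over $e$ and normalizing gives
$$
\big|\langle\varphi\rangle_{\sigma,A_L}-\langle\varphi\rangle_{\sigma,B_L}\big|
\le\frac{\eta\,\Omega}{\theta^3}\Big(\frac1{J(\sigma,A_L)}+\frac1{J(\sigma,B_L)}\Big)\le2\theta^5\le\theta^4.\qquad∎
$$

#### Completing the proof

Let $\deg_\tau(u)$ count the present edges from $u$ to vertices of type $\tau$. Given that $u$ has type $\sigma$, it is binomial with mean $\Delta\theta^3K_1(\sigma,\tau)$. When this mean is positive it is at least $\theta^{-3}/2$, so the expected relative deviation is at most $\sqrt2\,\theta^{3/2}$.

Apply Chebyshev's inequality over the $M\ge\theta^{-150}$ independent copies. With probability $1-o(1)$, on each side and whenever $J(\sigma,\tau)>0$,
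$$
\Big|\frac{\#\{u\text{ of type }\sigma\}}{\pi(\sigma)N}-1\Big|\le\theta,\qquad
\sum_{u\text{ of type }\sigma}\Big|\frac{\deg_\tau(u)}{\Delta\theta^3K_1(\sigma,\tau)}-1\Big|\le\theta\pi(\sigma)N.\tag{5}
$$
For each $b$, fix a graph satisfying (5) and Lemma 8.

*Discriminators.* Let $h$ be $1$-Lipschitz. To bound the right side of (2), we may translate $h$ so that it takes values in $[0,1]$. Put
$$
\alpha(u)=\mathbb E_y h(S(u,y)),\qquad\alpha'(v)=\mathbb E_y h(G_b(v,y)).
$$
Let $\bar\alpha(\sigma)$ and $\bar\alpha'(\sigma)$ be their sums over vertices of type $\sigma$, divided by $\pi(\sigma)N$.

Lemma 5(c) gives $\alpha(u)-\alpha'(v)\le a+\theta$ on every edge of the final graph. By (5), $\langle\alpha\rangle_{\sigma,\tau}$, $\langle\alpha'\rangle_{\sigma,\tau}$ and $\langle1\rangle_{\sigma,\tau}$ are within $2\theta$ of $\bar\alpha(\sigma)$, $\bar\alpha'(\tau)$ and $1$ respectively. Hence
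$$
\bar\alpha(\sigma)-\bar\alpha'(\tau)\le a+O(\theta)\tag{6}
$$
whenever $J(\sigma,\tau)>0$ and $(\sigma,\tau)\ne(A_0,A_0)$.

If $b=1$, this includes the pair $(A_L,A_L)$. Suppose instead that $b=0$ and $h$ is small. The function $(1+h(G_0(v,y))-h(0))/2$, with $y$ as its random bits, is a test. Lemma 8 with $\sigma=B_L$ gives $\bar\alpha'(A_L)=\bar\alpha'(B_L)+O(\theta)$. Then (6) for $(A_L,B_L)$ implies (6) for $(A_L,A_L)$.

In either case, average (6) over the $2L+1$ pairs
$$
(A_{i-1},B_i),\quad(B_i,A_{i-1})\quad(1\le i\le L),\qquad(A_L,A_L).
$$
Both marginals of this average are within $O(\theta)$ of $\pi$ in total variation. Thus
$$
\mathbb E_{P_X}h-\mathbb E_{P_{G_b}}h\le a+O(\theta)\le a+\varepsilon/10.
$$
By (2), this proves the bound on small discriminators for $G_0$. By (1) and (2), it also proves $V(G_1)\le a+\varepsilon/10$. The explicit discriminator is the one in Lemma 5(d).

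*Encoders.* Call a vertex *marked* if its type is some $B_i$ or $C_i$. An edge of the final graph has a marked endpoint unless both its endpoints have type $A_L$.

For any encoder $E$, draw $x=S(u,y)$ from $P_X$ and then $(v,y')\sim E(x)$. Let $\zeta$ be the probability that $uv$ is an edge with both endpoints of type $A_L$. By Lemma 5(b), the reconstruction cost is at least
$$
a+\kappa\big(\Pr[u\text{ unmarked}]-\Pr[v\text{ marked}]-\zeta\big).
$$
Convexity gives $\lambda f^*(\kappa/\lambda)\le\kappa(1+\varepsilon)$. So the Fenchel inequality yields
$$
\lambda D_f(E\#P_X,P_Z)\ge\kappa\Pr[v\text{ marked}]-\kappa(1+\varepsilon)P_Z(v\text{ marked}).
$$
By (5),
$$
\Pr[u\text{ unmarked}]-P_Z(v\text{ marked})\ge\frac{(L+1)-L(1+3\theta)}{\Omega}-O(\theta)\ge\frac1{3L}-O(\theta).
$$
Since $\kappa/(3L)\ge4\varepsilon$, we conclude that
$$
\operatorname{WAE}(E)\ge a+3\varepsilon-\zeta-O(\theta).\tag{7}
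$$
For $b=0$ we always have $\zeta=0$, so $V(G_0)\ge a+2\varepsilon$.

For $b=1$ and a small encoder, let $\varphi(u,v)$ be the probability that $E(S(u,y))$ has first component $v$. This is the mean output of a test, and $\sum_{u,v}\varphi(u,v)=N$. Lemma 8 with $\sigma=A_L$ gives
$$
\zeta=\frac{\Delta\theta^8}{\Omega}\langle\varphi\rangle_{A_L,A_L}
\le\frac{\Delta\theta^8}{\Omega}\big(\langle\varphi\rangle_{A_L,B_L}+\theta^4\big)
\le\frac{\theta^5}{J(A_L,B_L)}+\theta=O(\theta).
$$
Now (7) gives $\operatorname{WAE}(E)\ge a+2\varepsilon$. ∎

### A.2 Proof of Corollary 3

The hypothesis on $f$ gives $f^*(y)=y+O(y^2)$ as $y\downarrow0$. Apply Theorem 2 in dimension $d_0$, with $\varepsilon=d_0^{-c_0}$ and $k=\lfloor d_0^{2c_0/5}\rfloor$. Choose a power of two $\alpha=\Theta(\varepsilon)$ such that $(\lambda/\alpha)f^*(\alpha/\lambda)\le1+\varepsilon$.

Pad all points with zeros to dimension $d=d_0/\alpha\le d_0^2$. This multiplies the cost by $\alpha$. The new objectives with weight $\lambda$ are $\alpha$ times the old objectives with weight $\lambda/\alpha$. Networks transfer back with polynomial overhead and no additional rounds.

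Theorem 2 therefore gives an error of at least $\alpha\varepsilon>d^{-1/2}$ for networks with $k$ rounds and size up to $2^{\Omega(d_0^{3c_0/5})}$. This includes all networks in the statement. ∎

### A.3 Proof of Theorem 4

Write $C(x,z)=c(x,G(z))/\lambda$ and set $v_0=0$. Given $v_j$, define
$$
Z_j(x)=\mathbb E_{z\sim P_Z}e^{-jC(x,z)-v_j(z)},\qquad
E_j(z\mid x)=\frac{P_Z(z)\,e^{-jC(x,z)-v_j(z)}}{Z_j(x)},\qquad Q_j=E_j\#P_X.
$$
Let $u_j(x)$ be a fixed-point approximation of $-\ln Z_j(x)$. Let $v_{j+1}(z)$ be one of $\ln\mathbb E_{x\sim P_X}e^{-jC(x,z)+u_j(x)}$. Both have error at most $1/T$. Then $r_j=v_{j+1}-v_j$ is within $2/T$ of $\ln(Q_j/P_Z)$ everywhere.

We have $\ln(Z_j/Z_{j+1})=C+r_j+\ln(E_{j+1}/E_j)$. Average this over $x\sim P_X$ and $z\sim E_{j+1}(x)$. The data processing inequality gives
$$
\mathbb E\ln\frac{Z_j}{Z_{j+1}}\ge\mathbb E\,C+\mathbb E_{Q_{j+1}}r_j+\mathrm{KL}(Q_{j+1},Q_j)
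\ge\frac{\operatorname{WAE}(E_{j+1})}{\lambda}-\frac2T.
$$
Define the $1$-Lipschitz function
$$
h(x)=\min_z\{c(x,G(z))+\lambda v_T(z)/T\}.
$$
Since $Z_0=1$ and $Z_T(x)\ge2^{-m}e^{-Th(x)/\lambda}$, summing over $j<T$ gives
$$
\min_{1\le j\le T}\operatorname{WAE}(E_j)\le\mathbb E_{P_X}h+\lambda(m+2)/T.
$$
On the other hand, $h(G(z))\le\lambda v_T(z)/T$. By convexity,
$$
\mathbb E_{P_G}e^{h/\lambda}\le\frac1T\sum_{j<T}\mathbb E_{P_Z}e^{r_j}\le e^{2/T}.
$$
As $f^*(y)=e^y-1$, this gives $\operatorname{GAN}(h)\ge\mathbb E_{P_X}h-4\lambda/T$. The best $E_j$ therefore has gap at most $\lambda(m+6)/T$.

It remains to count rounds and size. By induction, all exponents have magnitude $O(T^2/\lambda+T)$. After scaling and rounding, the weights are integers with polynomially many bits, so the weighted sums reduce to counting. Stockmeyer's deterministic algorithm approximates such counts within a factor $1\pm1/\mathrm{poly}$, in polynomial time with an oracle for the second level of the polynomial hierarchy. Each $u_j$ and $v_j$ thus adds $O(1)$ rounds and polynomial size. Binary search computes $h$ exactly in $O(1)$ further rounds.

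Finally, sample the best $E_j$ bit by bit from approximate conditional probabilities, with total variation error $\delta$. By continuity of entropy, its loss changes by at most $\delta+O(\lambda\delta(m+\ln(1/\delta)))$. An inverse-polynomial $\delta$ makes this at most $\lambda/T$. ∎
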